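# Multi-dueling Bandits: From Weak to Strong Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-dueling bandit problem, an agent selects up to $m$ of $K$ arms at each of $T$ time-steps and observes one duel between every two selected arms. For $m=2$, the order of the minimax regret is the same under all the classical transitivity assumptions. We show that for larger $m$ these assumptions separate polynomially. When $K\ge m^2$ and $T\ge K\sqrt m$, the minimax regret under weak, moderate and strong stochastic transitivity is, up to logarithmic factors,
$$\frac{\sqrt{KT}}{m^{1/2}},\qquad \frac{\sqrt{KT}}{m^{3/4}},\qquad \frac{\sqrt{KT}}{m},$$
respectively. The first rate needs only a Condorcet winner. All three are attained by versions of one efficient algorithm, MultiStake, in which arms bet on their own duels. We also prove gap-dependent logarithmic bounds, and show that no algorithm attains the three rates simultaneously.

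## 1 Introduction

The dueling bandit problem [15] models online learning from noisy comparisons of two options. In many applications, more than two options can be compared at once. Multileaving, for example, merges the results of several rankers and infers a preference for every pair. This led to the multi-dueling bandit problem [3, 14], where the agent selects up to $m$ arms and observes all pairwise outcomes among them.

The basic question about this model is how much the capacity $m$ helps. Du, Wang and Huang [5] gave the first finite-time analysis, and asked for algorithms whose regret improves with $m$. Their bound for MultiRUCB does improve, but its coefficient of $\ln T$ falls by at most a factor of three as $m$ grows from $2$ to $K$. Yet one time-step involves $m$ arms and about $m^2/2$ duels, so a much larger gain might be possible.

We determine this gain, and find that it depends on how transitive the preferences are.

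| Assumption | Minimax regret for $K\ge m^2$, $T\ge K\sqrt m$ |
|---|---|
| Condorcet winner, or weak stochastic transitivity | $\widetilde\Theta(\sqrt{KT}/m^{1/2})$ |
| Moderate stochastic transitivity | $\widetilde\Theta(\sqrt{KT}/m^{3/4})$ |
| Strong stochastic transitivity | $\widetilde\Theta(\sqrt{KT}/m)$ |

There is no such separation for two-dueling bandits, where a Condorcet winner already suffices for the optimal regret $O(\sqrt{KT})$ [11].

To see where the exponents come from, suppose that an arm $h$ appears to beat all others by a margin $g$. The agent must rule out that some other arm $j$ is the true winner. One time-step gives $j$ a single duel against $h$ and about $m$ duels against the rest.

- Under weak transitivity, only the duel against $h$ need be informative.
- Under strong transitivity, a true winner must beat the rest by at least $g$, so all its duels are informative.
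- Under moderate transitivity, a true winner may beat every arm by only $g/\sqrt m$. Checking all arms then costs regret $K/(mg)$, while not checking risks $gT/\sqrt m$. Balancing the two gives $\sqrt{KT}/m^{3/4}$.

The main work lies in the upper bounds, which must hold without a parametric model. In our algorithm MultiStake, every arm holds wealth, wealthier arms are selected more often, and the loser of each duel pays the winner. The wealth of the best arm grows with the regret, so conservation of wealth bounds the regret. For moderate transitivity we add a procedure called Push. It produces a near-optimal distribution over arms even when the best arm has not been found.

Previous work on other feedback models has shown that larger sets need not help when only one winner is reported [1, 12], and that top-ranking feedback gives a gain linear in the ranking length under the Plackett–Luce model [13]. For PAC selection from single duels, weak and moderate transitivity were separated in [6]. To the best of our knowledge, the three notions have not been separated before in the minimax regret of multi-dueling bandits.

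Several of our ingredients have precedents. Drawing the arms independently from one distribution follows Self-Sparring [14]. Transfers from losers to winners appear in Winner Stays [4] and in the urn process of [2]. Using scores against a pool of arms under strong transitivity is the idea of Beat-the-Mean [16]. The new ingredients are the square-root stake rule, its analysis and the Push procedure.

## 2 Problem Setting

We use the protocol of [5]. There are $K$ arms, a capacity $2\le m\le K$ and a known horizon $T$. Arm $i$ beats arm $j$ with unknown probability $\frac12+\Delta_{ij}$, where $\Delta_{ij}=-\Delta_{ji}$. At time-step $t$, the agent plays a nonempty set $A_t$ of at most $m$ distinct arms and observes one independent duel for each pair in $A_t$.

We always assume a Condorcet winner, called arm $1$, whose gaps $\Delta_i:=\Delta_{1i}$ are positive for $i\ne1$. In the analysis the arms are labelled so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. The expected regret is
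$$\mathbb E[R_T]:=\mathbb E\sum_{t=1}^T\bar\Delta(A_t),\qquad \bar\Delta(A):=\frac1{|A|}\sum_{i\in A}\Delta_i .$$

We consider the following classes of instances.

- **Weak stochastic transitivity (WST).** There is a total order $\succ$ such that $\Delta_{ij}\ge0$ whenever $i\succ j$.
- **Moderate stochastic transitivity (MST).** In addition, $\Delta_{ik}\ge\min\{\Delta_{ij},\Delta_{jk}\}$ whenever $i\succ j\succ k$.
- **Strong stochastic transitivity (SST).** In addition, $\Delta_{ik}\ge\max\{\Delta_{ij},\Delta_{jk}\}$ whenever $i\succ j\succ k$.
- **The class $\mathcal D_\gamma$, for $\gamma\ge1$.** We have $\Delta_{ij}\le\gamma\Delta_j$ for all $i,j$. No order is required.

The class $\mathcal D_1$ contains SST, the linear link model $\Delta_{ij}=(\mu_i-\mu_j)/2$, and all instances with Property 1 of [5]. The class $\mathcal D_\gamma$ contains the $\gamma$-relaxed transitive instances of [16].

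A standard example of MST [7] is Thurstone's model
$$\tfrac12+\Delta_{ij}=\Phi\Big((\mu_i-\mu_j)\big/\sqrt{\sigma_i^2+\sigma_j^2}\Big),$$
where $\Phi$ is the standard normal distribution function. It satisfies MST because the denominators obey the triangle inequality. It satisfies SST when the variances are equal.

We write $R^*(\mathcal P)$ for the minimax expected regret over a class $\mathcal P$. The notation $O(\cdot)$ hides universal constants, and a tilde also hides powers of $\ln(KT)$. Throughout,
$$L:=3\ln(KT),\qquad m_i:=\min\{m,i\},\qquad c_0:=2^{18}.$$
We have not optimized constants.

## 3 MultiStake for Multi-dueling Bandits

### 3.1 MultiStake with a Condorcet Winner

The building block is the procedure Exchange, which tries to discard half of a set $S$ of $n\ge2$ arms. With $s:=\min\{m,n\}$, define the stake multiplier and the potential of an arm with wealth $w$ by
$$b(w):=\max\big\{1,\sqrt{sw/n}\big\},\qquad f(w):=\int_1^w\frac{b(v)}{v}\,dv .$$
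An arm with wealth below $n/s$ gains influence by being selected more often. Above that level it is already selected with constant probability, so we raise its stakes instead. The square root keeps the total variance faced by its opponents of order $s$.

**Algorithm 1: Exchange$(S,\eta,\Lambda)$**

1. Set $C\leftarrow S$, $w_i\leftarrow1$ for all $i\in S$, and $\tau\leftarrow\lfloor n/(2000L\eta^2s^2)\rfloor$.
2. Repeat $\tau$ times:
   - (a) Draw $s$ arms independently from $C$, with probabilities proportional to wealth. Play the set $A$ of distinct arms drawn.
   - (b) For all pairs $\{i,j\}\subseteq A$ simultaneously, the loser pays the winner $\eta\,b(w_i)b(w_j)$.
   - (c) Remove from $C$ every arm with $w_i<\frac12$. Removed arms keep their wealth.
   - (d) If $|C|\le n/2$, return *success* with $C$.
   - (e) If $\max_i f(w_i)\ge\Lambda$, return *success* with $\{i\in C:w_i>2\}$.
3. Return *timeout* with $C$ and $H:=\{i\in C:w_i>n/s\}$.

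MultiStake calls Exchange with decreasing stakes. We call one execution of Exchange a *run*, and the runs on a common set $S$ a *phase*.

**Algorithm 2: MultiStake$(\Lambda,\varepsilon)$**

1. Let $S$ be the set of all arms.
2. While $|S|>1$:
   - (a) Set $\eta\leftarrow1/(200L\min\{m,|S|\})$.
   - (b) Call Exchange$(S,\eta,\Lambda)$. On success, replace $S$ by the returned set and start the next phase.
   - (c) On timeout, if $\eta\le\varepsilon/(c_0L^2)$, use Push$(C,H)$ for all remaining time-steps. Otherwise halve $\eta$ and return to (b).
3. Play the remaining arm until time $T$.

In this section $\varepsilon=0$, so Push is never called.

**Theorem 1.** *On every instance with a Condorcet winner, MultiStake$(\infty,0)$ satisfies both*
$$\mathbb E[R_T]=O\bigg(\ln(KT)\ln^2K\sum_{i>1}\Big(\frac1{m_i\Delta_i}+\frac1{\sqrt{m_i}}\Big)\bigg)
\quad\text{and}\quad
\mathbb E[R_T]=\widetilde O\bigg(\frac{\sqrt{KT}+K}{\sqrt m}\bigg).$$

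*Proof sketch.* (The full proof is in Appendix A.) Every bet is favourable to arm 1. The potential is chosen so that the drift of $f(w_1)$ is at least a constant times $\eta s^2/n$ times the current regret, whatever the value of $w_1$. Noise cannot ruin arm 1 within $\tau$ steps. Since $w_1\le n$, we have $f(w_1)\le\ln n+2\sqrt s$, so a run costs $\widetilde O(n/(\eta s^{3/2}))$. The last stake of a phase is bounded from below using either the horizon or the gaps. $\square$

**Remark 1.** Suppose that all gaps equal $\Delta\le m^{-1/2}$. The bound for MultiRUCB in [5] is at least of order $K\ln T/\Delta$ for every $m$, while Theorem 1 gives $\widetilde O(K/(m\Delta))$.

### 3.2 MultiStake with Strong Transitivity

In $\mathcal D_\gamma$, no arm can gain potential much faster than arm 1. The agent can therefore end a run as soon as any arm is moderately rich, which is the purpose of Line 2(e) of Algorithm 1.

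**Theorem 2.** *On every instance in $\mathcal D_\gamma$, MultiStake$(2100\gamma,0)$ satisfies both*
$$\mathbb E[R_T]=O\bigg(\ln(KT)\sum_{i>1}\Big(\frac{\gamma^2}{m_i^2\Delta_i}+\frac\gamma{m_i}\Big)\bigg)$$
*and*
$$\mathbb E[R_T]=\widetilde O\bigg(\min\{\gamma,\sqrt m\}\,\frac{\sqrt{KT}+K}{m}+\sqrt T\bigg).$$

*Proof sketch.* (The full proof is in Appendix B.) If some potential reaches $2100\gamma$, then with high probability $w_1>2$. Fewer than half of the arms can be this rich. The factor $\ln n+2\sqrt s$ in the previous proof is thus replaced by $O(\gamma)$. $\square$

**Remark 2.** Under SST, with $K\ge m^2$ and all gaps equal to $\Delta\le1/m$, the bound is $O(K\ln(KT)/(m^2\Delta))$. A gain proportional to the number of duels is therefore possible without any link function.

## 4 Push for Moderate Transitivity

Under MST, a suboptimal arm can become rich while arm 1 does not, so Line 2(e) is unsafe. We use a different consequence of the potential argument.

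Suppose that a run with $\eta\le\varepsilon/(c_0L^2)$ times out, and put $g:=\sqrt s\,\varepsilon$. With high probability, $\bar\Delta(C)\le2g$ and
$$1\in H\qquad\text{or}\qquad\bar\Delta(C)\le\varepsilon. \tag{1}$$
In the first case the agent should search the small set $H$. In the second it should play a random arm of $C$. It does not know which case holds, and either choice can be poor in the other case.

Push builds one distribution that works in both cases. It places tokens on random arms of $C$. It then moves a group of tokens to an arm of $H$ only if that arm beats the group by a large total margin.

**Algorithm 3: Push$(C,H)$**

Take $n$ and $s$ from the last run. Set $N:=\lfloor s/2\rfloor$, $g:=\sqrt s\,\varepsilon$ and $B:=3NL\varepsilon$. Since $|H|<s$, we can split $H$ into groups $H_1,H_2$ of size at most $N$.

1. **Screen.** Cover $C$ by $\lceil|C|/N\rceil$ blocks of size $N$, with each arm in at most two blocks. For sweeps $r=1,\dots,\lceil4L/g^2\rceil$:
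   - (a) Play the union of each block with each nonempty group.
   - (b) For $h\in H$ and $i\in C\setminus\{h\}$, compute the empirical margin $\widehat\Delta_{ih}$ from one duel per sweep.
   - (c) Delete $h$ from $H$ and from its group if some $\widehat\Delta_{ih}$ exceeds $\sqrt{L/r}$.
2. **Compare.** Draw a uniformly random $N$-subset $M$ of $C$. Play each nonempty set among $H_1\cup H_2$, $H_1\cup M$ and $H_2\cup M$ for $\lceil L/\varepsilon^2\rceil$ time-steps. For distinct $h\in H$ and $j\in H\cup M$, let $\ell(h,j)$ be the empirical margin from this step minus $\varepsilon$. Set $\ell(h,h):=0$.
3. **Move.** Place one token on each arm of $M$, and denote the token positions by $y_1,\dots,y_N$. While some $h\in H$ and $\theta>0$ satisfy
$$\theta\,|J|>B,\qquad\text{where }J:=\{k:\ell(h,y_k)\ge\theta\},$$
move all tokens in $J$ to $h$. Make at most $Ns$ such moves.
4. **Commit.** At each remaining time-step, play $\{y_k\}$ for a uniformly random $k$.

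Step 3 needs to try only thresholds of the form $\ell(h,y_k)$, so it takes polynomial time.

**Theorem 3.** *Let $\varepsilon=m^{-3/4}\sqrt{(K+m^2)/T}$. On every MST instance, MultiStake$(\infty,\varepsilon)$ satisfies*
$$\mathbb E[R_T]=\widetilde O\bigg(\frac{\sqrt{(K+m^2)\,T}}{m^{3/4}}+\frac K{\sqrt m}\bigg).$$

*Proof sketch.* (The full proof is in Appendix C.) If $1\in H$, then Step 3 stops only when arm 1 has a small average margin over the tokens.

Otherwise, the gaps of the tokens, truncated at $g$, sum to at most $B$. Consider a move to $h$ at threshold $\theta$. If $\Delta_h>\theta$, then MST forces every moved token to have gap at least $\theta$, which exceeds this budget. Hence $\Delta_h\le\theta$, and MST now shows that $h$ is no worse than any arm that the tokens leave.

In both cases Step 4 costs $\widetilde O(\varepsilon T)$. Everything before it costs $\widetilde O\big((K+m^2)/(m^{3/2}\varepsilon)+K/\sqrt m\big)$. $\square$

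**Remark 3.** The exchange works at two precisions at once. It keeps the regret per time-step near $\sqrt m\,\varepsilon$, and it also delivers the dichotomy (1) at the finer precision $\varepsilon$. The exponent $3/4$ comes from exploring at the first level and committing at the second.

## 5 Lower Bounds

**Theorem 4.** *There is a universal $c>0$ such that, for $2\le m\le K\le T$,*
$$R^*(\mathrm{WST})\ge c\frac{\sqrt{KT}}{m^{1/2}},\qquad R^*(\mathrm{MST})\ge c\frac{\sqrt{KT}}{m^{3/4}},\qquad R^*(\mathrm{SST})\ge c\Big(\frac{\sqrt{KT}}m+\sqrt T\Big),$$
$$R^*(\mathcal D_\gamma)\ge c\Big(\min\{\gamma,\sqrt m\}\frac{\sqrt{KT}}m+\sqrt T\Big).$$
*The bound for MST holds already for Thurstone's model.*

*Moreover, suppose that an algorithm has expected regret at most $R_0$ on all linear link instances, where $K/m\le R_0\le\sqrt{KT/m}/200$. Then its expected regret is at least $cKT/(mR_0)$ on some WST instance, and at least $cKT/(m^{3/2}R_0)$ on some MST instance.*

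*Proof sketch.* (The full proof is in Appendix D.) We start from an instance in which one arm beats all others by $g$. We then promote another arm to winner, with margins as described in the introduction. A change of measure, as in [9, 10], shows that the agent either pays to test every arm or misses the promoted one. $\square$

Combining the four theorems gives the minimax rates.

**Corollary 1.** *Let $2\le m\le K\le T$.*

1. *The minimax regret is $\widetilde\Theta(\sqrt{KT/m})$ both over WST and over all instances with a Condorcet winner.*
2. *If $K\ge m^2$ and $T\ge K\sqrt m$, then $R^*(\mathrm{MST})=\widetilde\Theta(\sqrt{KT}/m^{3/4})$.*
3. *$R^*(\mathrm{SST})=\widetilde\Theta(\sqrt{KT}/m+\sqrt T)$ and $R^*(\mathcal D_\gamma)=\widetilde\Theta(\min\{\gamma,\sqrt m\}\sqrt{KT}/m+\sqrt T)$.*

**Remark 4.** In the range of part 2, Thurstone's model admits regret $\widetilde O(\sqrt{KT}/m)$ when the variances are equal, but has minimax regret $\widetilde\Theta(\sqrt{KT}/m^{3/4})$ when they may differ. In the same range, the last part of Theorem 4 shows that adapting to the class is impossible. An algorithm with regret $\widetilde O(\sqrt{KT}/m)$ on linear link instances has regret $\widetilde\Omega(\sqrt{KT})$ on WST, as if it could compare only two arms.

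## 6 Conclusion

The value of comparing many arms at once is governed by transitivity. Weak, moderate and strong transitivity reduce the minimax regret by factors $m^{1/2}$, $m^{3/4}$ and $m$, although they give the same rate for two-dueling bandits.

Our bounds leave logarithmic gaps, and under MST they need not match when $K<m^2$ or $T<K\sqrt m$. The lower bounds also use the convention of [5] that the selected arms are distinct. They do not cover variants in which copies of an arm generate extra duels.

## A Proof of Theorem 1

The *cost* of a time-step is the conditional expectation of $\bar\Delta(A_t)$ given the past. The expected total cost equals $\mathbb E[R_T]$. The lemmas below allow any $\Lambda\in[2100,\infty]$. We often use $L\ge2$ and $L\ge\ln K+1$.

Fix a run with $1\in S$. Its stake satisfies $\eta s\le1/(200L)$. Put $\nu:=\eta s^2/n$ and $\lambda:=4L$. The quantity rounded down in the definition of $\tau$ exceeds $1$, so
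$$\lambda\eta s\le\frac1{50},\qquad \frac1{4000L}\le\eta\nu\tau\le\frac1{2000L}. \tag{2}$$
Direct integration gives
$$f(w)=\ln w\quad(w\le n/s),\qquad f(w)\le\ln K+2\sqrt s\quad(w\le n). \tag{3}$$

The total wealth is always $n$. All wealths stay positive, by induction using Lemma 2(c) below. In particular, a successful run returns at most $n/2$ arms.

At the start of each time-step, $|C|>n/2$ and $w_i\ge\frac12$ for all $i\in C$. For these arms define
$$z_i:=\frac{sw_i}n,\qquad q_i:=\min\{1,z_i\},\qquad b_i:=b(w_i),\qquad \rho:=\frac1s\sum_{j\in C}q_jb_j\Delta_j .$$
Then
$$q_ib_i^2=z_i,\qquad q_i\ge\frac s{2n},\qquad \sum_{j\in A}b_j\le\sum_{j\in A}b_j^2\le\sum_{j\in A}(1+z_j)\le2s. \tag{4}$$
Expectations that concern a single time-step are conditional on the past.

**Lemma 1.** *For distinct $i,j\in C$,*
$$\Pr[i\in A]\le4q_i,\qquad \frac{q_iq_j}{16}\le\Pr[i,j\in A]\le16q_iq_j .$$
*The cost of the time-step is at most $48\rho$.*

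*Proof.* The wealth of $C$ lies in $[n/4,n]$. Hence a draw equals $i$ with probability $p_i\in[w_i/n,4w_i/n]$. Union bounds give
$$\Pr[i\in A]\le\min\{1,sp_i\}\le4q_i,\qquad \Pr[i,j\in A]\le\min\{1,sp_i,sp_j,s^2p_ip_j\}\le16q_iq_j.$$

Take two disjoint groups of $\lfloor s/2\rfloor\ge s/3$ draws. Arm $i$ appears in the first with probability at least $1-e^{-z_i/3}\ge q_i/4$. Independently, arm $j$ appears in the second with probability at least $q_j/4$. This proves the lower bound.

For the cost, condition on the first draw. While fewer than $n/4$ distinct arms have appeared, more than $n/4$ arms of $C$ have not, so the next draw is new with probability at least $1/8$. Thus $|A|$ stochastically dominates $\min\{n/4,1+Z\}$, where $Z\sim\mathrm{Bin}(s-1,1/8)$. Since $\mathbb E[1/(1+Z)]\le8/s$,
$$\mathbb E\big[1/|A|\ \big|\ \text{first draw}\big]\le4/n+8/s\le12/s.$$
Bound $\mathbf 1\{i\in A\}$ either by $1$ or by the number of draws equal to $i$. By exchangeability of the draws,
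$$\mathbb E\big[\mathbf 1\{i\in A\}/|A|\big]\le\frac{12}s\min\{1,sp_i\}\le\frac{48q_i}s.$$
Multiply by $\Delta_i$, sum over $i$, and use $b_i\ge1$. $\square$

Let $Y_{ij}=1$ if $i$ beats $j$, and $Y_{ij}=-1$ otherwise, so that $\mathbb EY_{ij}=2\Delta_{ij}$. For $i\in C$, let $X_i$ be the change in $w_i$ and $\xi_i$ the change in $f(w_i)$. By (4),
$$U_i:=f'(w_i)X_i=\mathbf 1\{i\in A\}\frac{\eta s}{nq_i}\sum_{j\in A\setminus\{i\}}b_jY_{ij}.$$
Let $V_i$ be the same expression with $Y_{ij}$ replaced by $2\max\{\Delta_{ij},0\}$.

**Lemma 2.** *For every $i\in C$:*

- *(a) $|U_i|\le4\eta s$ and $0\le V_i\le4\eta s$. Moreover, $\mathbb E[U_i\mid A]\le V_i$, with equality for $i=1$.*
- *(b) $\mathbb E[\operatorname{Var}(U_i\mid A)]\le16\eta\nu$.*
- *(c) $|X_i|\le w_i/2$ and $U_i-2U_i^2\le\xi_i\le U_i$.*

*Proof.* Part (a) follows from (4) and $\Delta_{1j}\ge0$.

For (b), the duels are independent given $A$. Lemma 1 and (4) therefore give
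$$\mathbb E[\operatorname{Var}(U_i\mid A)]\le4q_i\Big(\frac{\eta s}{nq_i}\Big)^2\,2s\le\frac{16\eta^2s^2}n .$$

For (c), we have $|X_i|/w_i=|U_i|/b_i\le\frac12$. The function $f$ is concave, so $\xi_i\le U_i$. Its derivative is continuous and piecewise smooth, with $|f''(v)|\le b(v)/v^2\le4b_i/w_i^2$ for $v\ge w_i/2$. Taylor's formula gives $\xi_i\ge U_i-2b_iX_i^2/w_i^2\ge U_i-2U_i^2$. $\square$

Let $G_t$ be $\nu$ times the sum of $\rho$ over the first $t$ time-steps of the run. Let $w_i(t)$ be the wealth of arm $i$ after these time-steps.

**Lemma 3.** *With probability at least $1-e^{-L}$, arm 1 never leaves $C$ and, throughout the run,*
$$f(w_1(t))\ge\frac{G_t}{16}-\frac12. \tag{5}$$

*Proof.* Consider a time-step with $1\in C$. Lemmas 1 and 2 give
$$\mathbb EU_1=\mathbb EV_1\ge\frac{\nu\rho}8,\qquad \mathbb EU_1^2\le16\eta\nu+4\eta s\,\mathbb EV_1,\qquad|\xi_1|\le2|U_1|.$$
By (2), $|\lambda\xi_1|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
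$$\begin{aligned}
\mathbb Ee^{-\lambda\xi_1}&\le1-\lambda\,\mathbb EU_1+6\lambda^2\,\mathbb EU_1^2\\
&\le1-\tfrac\lambda2\,\mathbb EV_1+96\lambda^2\eta\nu\\
&\le\exp\big(-\lambda\nu\rho/16+96\lambda^2\eta\nu\big).
\end{aligned}$$
Hence
$$\exp\big(-\lambda f(w_1(t))+\lambda G_t/16-96\lambda^2\eta\nu t\big),$$
stopped when the run ends or arm 1 leaves $C$, is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $e^L$ with probability at least $1-e^{-L}$.

By (2), $96\lambda\eta\nu\tau+L/\lambda<\frac12$. Thus (5) holds on this event, up to and including the stopping time. It implies $w_1(t)\ge e^{-1/2}>\frac12$, so arm 1 is never removed. $\square$

Call a run *good* if $1\in S$, the event of Lemma 3 holds, and any set returned on success contains arm 1. Define
$$F(s):=\min\{\Lambda,\ \ln K+2\sqrt s\}.$$

**Lemma 4.** *In a good run, $f(w_1)\le F(s)+1$ at all times, and the total cost is $O(F(s)\,n/(\eta s^2))$. If the run times out, then*
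$$\bar\Delta(C)\le c_0L\eta\,\big(f(w_1(\tau))+\tfrac12\big). \tag{6}$$

*Proof.* Before the last time-step we have $f(w_1)<\Lambda$, and one time-step raises $f(w_1)$ by at most $1$. Together with (3), this proves the first claim. By (5), $G_t=O(F(s))$. By Lemma 1, the cost of the first $t$ time-steps is at most $48G_t/\nu$, which proves the second claim.

On timeout, the final set $C$ has more than $n/2$ arms, and each of them satisfied $q_jb_j\ge s/(2n)$ throughout the run. Hence $\rho\ge\bar\Delta(C)/4$ at every time-step. By (2),
$$G_\tau\ge\frac{\nu\tau\,\bar\Delta(C)}4\ge\frac{\bar\Delta(C)}{16000L\eta}.$$
Now apply (5) and $16\cdot16000\le c_0$. $\square$

**Lemma 5.** *If $\varepsilon=0$ and all runs are good, then the total cost is bounded by both*
$$O\bigg(L\sum_{i>1}\Big(\frac{F(m_i)}{m_i}+\frac{F(m_i)^2}{m_i^2\Delta_i}\Big)\bigg)
\quad\text{and}\quad
\widetilde O\Big(F(m)\frac{K+\sqrt{KT}}m+\sqrt T\Big).$$

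*Proof.* Line 3 of Algorithm 2 plays arm 1 and costs nothing. Consider a phase with $n$ arms and last stake $\eta$. Since the stakes halve, Lemma 4 bounds its cost by $O(F(s)n/(\eta s^2))$. If the phase has only one run, this is $O(LF(s)n/s)$.

Otherwise, the run with stake $2\eta$ timed out. Its length is at most $T$, so (2) gives $1/\eta=O(s\sqrt{LT/n})$.

Its final set $C$ has more than $n/2$ arms, and at least half of them have index at least $k_n:=\max\{2,\lceil n/4\rceil\}$. Thus $\bar\Delta(C)\ge\Delta_{k_n}/2$, and (6) gives $1/\eta=O(LF(s)/\Delta_{k_n})$. In all cases, the phase costs
$$O\bigg(\frac{LF(s)n}s+\min\Big\{\frac{LF(s)^2n}{s^2\Delta_{k_n}},\ \frac{F(s)\sqrt{LnT}}s\Big\}\bigg). \tag{7}$$

For the first bound, let $I_n:=\{i\ge2:\ n/8<i\le k_n\}$. This set has at least $n/8$ elements. Each $i\in I_n$ satisfies $\Delta_i\le\Delta_{k_n}$ and $m_i\le s$, and $F(x)/x$ is nonincreasing. Hence (7) is at most a constant times the part of the claimed sum indexed by $I_n$. An index $i$ lies in $I_n$ only if $i\le n<8i$. Since $n$ at least halves between phases, this happens in at most three phases.

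For the second bound, there are at most $\log_2K$ phases. If $n\ge m$, then (7) is $\widetilde O(F(m)(K+\sqrt{KT})/m)$. If $n<m$, then $s=n$ and $F(n)/\sqrt n=\widetilde O(1)$, so (7) is $\widetilde O(F(m)+\sqrt T)$. $\square$

*Proof of Theorem 1.* When $\Lambda=\infty$, Line 2(e) never applies, so the event of Lemma 3 makes a run good. There are at most $T$ runs, and the first run that is not good starts with $1\in S$. Hence all runs are good except with probability $Te^{-L}$, and the exception contributes $O(1)$ to the expected regret. Apply Lemma 5 with $F(s)=O(\sqrt s\ln K)$, and note that $\sqrt T\le\sqrt{KT/m}$. $\square$

## B Proof of Theorem 2

**Lemma 6.** *Consider a run with $1\in S$ on an instance in $\mathcal D_\gamma$. With probability at least $1-Ke^{-L}$, every $i\in S$ satisfies*
$$f(w_i(t))\le64\gamma G_t+\tfrac12$$
*throughout the run.*

*Proof.* Fix a time-step and $i\in C$. Since $\max\{\Delta_{ij},0\}\le\gamma\Delta_j$, Lemma 1 gives $\mathbb EV_i\le32\gamma\nu\rho$. Let
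$$U_i':=U_i-\mathbb E[U_i\mid A]+V_i.$$
By Lemma 2,
$$\xi_i\le U_i',\qquad|U_i'|\le12\eta s,\qquad\mathbb EU_i'=\mathbb EV_i,\qquad\mathbb E(U_i')^2\le16\eta\nu+4\eta s\,\mathbb EV_i .$$
By (2), $|\lambda U_i'|\le1$, and therefore
$$\mathbb Ee^{\lambda\xi_i}\le1+2\lambda\,\mathbb EV_i+16\lambda^2\eta\nu\le\exp\big(64\gamma\lambda\nu\rho+16\lambda^2\eta\nu\big).$$
The final bound also holds after $i$ is removed, since its wealth no longer changes.

Ville's inequality shows that, with probability at least $1-e^{-L}$, for all $t$,
$$f(w_i(t))\le64\gamma G_t+16\lambda\eta\nu\tau+L/\lambda\le64\gamma G_t+\tfrac12 .$$
A union bound over $i$ completes the proof. $\square$

*Proof of Theorem 2.* Suppose that the events of Lemmas 3 and 6 hold and that Line 2(e) applies at time $t$. Then $64\gamma G_t+\frac12\ge2100\gamma$, so $G_t\ge32$. By (5), $f(w_1(t))\ge\frac32$.

Since $b(v)\le\sqrt v$ for $v\ge1$, we have $f(2)<1$. Hence $w_1(t)>2$, and the returned set contains arm 1. The two events therefore make the run good.

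It follows that all runs are good except with probability $T(K+1)e^{-L}$, which contributes $O(1)$ to the expected regret. Apply the first bound of Lemma 5 with $F(s)\le2100\gamma$, and the second with $F(m)=\widetilde O(\min\{\gamma,\sqrt m\})$. $\square$

## C Proof of Theorem 3

We first prove a deterministic statement about Step 3 of Push. It is the only place where MST is used.

**Lemma 7.** *Consider an MST instance. Suppose that, at the start of Step 3, all $h\in H$ and $j\in H\cup M$ satisfy*
$$\Delta_h\le g,\qquad\Delta_{hj}-2\varepsilon\le\ell(h,j)\le\Delta_{hj}.$$

- *(a) If $1\in H$, then the final positions satisfy $\frac1N\sum_k\Delta_{y_k}\le2\varepsilon+\frac BN(1+\ln N)$.*
- *(b) If $\sum_{j\in M}\min\{\Delta_j,g\}\le B$, then no move increases the gap of any token.*

*Proof.* A token moves from $y$ to $h$ only if $\Delta_{hy}\ge\ell(h,y)>0$, which implies $h\succ y$. Each token therefore moves at most $|H|<s$ times. The limit of $Ns$ moves is not reached, and Step 3 ends with no move available.

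(a) Let $\theta$ be the $k$-th largest of the final values $\ell(1,y_1),\dots,\ell(1,y_N)$. If $\theta>B/k$, then a move to arm 1 would be available. Hence $\theta\le B/k$. Sum over $k$ and use $\Delta_y\le\ell(1,y)+2\varepsilon$.

(b) Suppose inductively that no earlier move has increased a gap, so that
$$\sum_k\min\{\Delta_{y_k},g\}\le B. \tag{8}$$
Consider a move of the tokens $J$ to $h$ at threshold $\theta$. If $h=1$, there is nothing to prove. Otherwise $1\succ h\succ y_k$ for every $k\in J$, and MST gives
$$\Delta_{y_k}\ge\min\{\Delta_h,\theta\}\qquad(k\in J). \tag{9}$$
Suppose that $\Delta_h>\theta$. Then $g\ge\Delta_h>\theta$, so (9) gives $\min\{\Delta_{y_k},g\}\ge\theta$ for all $k\in J$. Since $\theta|J|>B$, this contradicts (8).

Hence $\Delta_h\le\theta$, and (9) becomes $\Delta_{y_k}\ge\Delta_h$. $\square$

*Proof of Theorem 3.* We may assume $\varepsilon\le1$, since otherwise the claimed bound exceeds $T$. We work on the event that:

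- all runs are good;
- every estimate after sweep $r$ of Step 1 has error at most $\sqrt{L/r}$;
- every empirical margin in Step 2 has error at most $\varepsilon$.

By Lemma 3 and Hoeffding's inequality, this event fails with probability at most $Te^{-L}+2K^2(T+1)e^{-2L}$. The failure contributes $O(1)$ to the expected regret.

*The exchanges.* The last stake of a phase is either its initial stake or larger than $\varepsilon/(2c_0L^2)$. By Lemma 4, the phase costs $\widetilde O(n/\sqrt s+n/(s^{3/2}\varepsilon))$. We have $n/\sqrt s\le K/\sqrt m$ and $n/s^{3/2}\le K/m^{3/2}+1$. All phases together therefore cost
$$\widetilde O\Big(\frac K{\sqrt m}+\frac K{m^{3/2}\varepsilon}+\frac1\varepsilon\Big). \tag{10}$$
If Push is never called, there is no other cost.

*The input of Push.* Suppose that Push is called. Then $1\in C$, and (6) gives
$$\bar\Delta(C)\le\frac\varepsilon L\Big(f(w_1(\tau))+\frac12\Big).$$
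By (3), the bracket is at most $L+2\sqrt s\le2L\sqrt s$, so $\bar\Delta(C)\le2g$. If $1\notin H$, then $w_1(\tau)\le n/s$ and the bracket is at most $L$, so $\bar\Delta(C)\le\varepsilon$. This proves (1).

*Step 1.* Arm 1 is never deleted from $H$. If $h\ne1$ survives sweep $r$, then its comparison with arm $1\in C$ shows that $\Delta_h\le2\sqrt{L/r}$. Hence every final survivor has $\Delta_h\le g$. Moreover, each $h$ takes part in at most $1+4L/\max\{g,\Delta_h\}^2$ sweeps as a group member.

Every played set has at least $N\ge s/3$ arms, and there are $O(n/s)$ blocks. In one sweep, the blocks contribute $O(n\bar\Delta(C)/s)$ to the cost, and each group member $h$ contributes $O(n\Delta_h/s^2)$. Since $\bar\Delta(C)\le\min\{2g,1\}$ and $|H|<s$, Step 1 costs
$$O\Big(\frac ns\Big(1+\frac Lg\Big)\Big).$$
As $g=\sqrt s\,\varepsilon$, this is within (10).

*Step 2.* Each played set has average gap at most $g+\bar\Delta(M)$. Given the history before $M$ is drawn, $\bar\Delta(M)$ has mean $\bar\Delta(C)\le2g$. The expected cost is thus
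$$O(Lg/\varepsilon^2)=\widetilde O(\sqrt m/\varepsilon). \tag{11}$$
The common hypotheses of Lemma 7 now hold.

*Step 4.* If $1\in H$, then Lemma 7(a) bounds the cost per time-step by $2\varepsilon+3L\varepsilon(1+\ln N)=\widetilde O(\varepsilon)$.

If $1\notin H$, condition on the history before $M$ is drawn, so that $\bar\Delta(C)\le\varepsilon$. Let
$$Q:=\frac1g\sum_{j\in M}\min\{\Delta_j,g\}.$$
The expectation of a convex function of a sample sum is no larger without replacement than with replacement [8, Theorem 4]. Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^Q\le\exp(2N\varepsilon/g)$. Hence, except with probability $e^{-L}$,
$$gQ\le2N\varepsilon+gL\le3NL\varepsilon=B,$$
where we used $g\le2N\varepsilon$ and $L\ge2$. Lemma 7(b) then bounds the cost per time-step by $\bar\Delta(M)$, whose mean is at most $\varepsilon$. The exceptional event contributes $O(1)$.

In both cases, Step 4 contributes $\widetilde O(\varepsilon T)$. Adding (10) and (11) gives
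$$\mathbb E[R_T]=\widetilde O\Big(\frac K{\sqrt m}+\frac{K+m^2}{m^{3/2}\varepsilon}+\varepsilon T\Big).$$
The choice of $\varepsilon$ makes the last two terms equal. $\square$

## D Proof of Theorem 4

In this appendix the labels of the arms are fixed, and arm 1 need not be the winner. Let
$$0<\delta\le g\le\tfrac14,\qquad g/\sqrt m\le\beta\le g.$$
In the instance $P^1$, arm 1 beats every other arm by margin $g$, and all other pairs tie. This is a linear link instance, and it belongs to every class under consideration.

For $j>1$, the instance $P^j$ differs from $P^1$ only in the duels of arm $j$. This arm now beats arm 1 by $\delta$ and every other arm by $\beta$. With the order $j\succ1\succ\text{rest}$, the instance $P^j$ always satisfies WST. It satisfies MST if $\beta\ge\delta$, satisfies SST if $\beta=g$, and belongs to $\mathcal D_\gamma$ if $\beta\ge g/\gamma$.

**Lemma 8.** *Every algorithm has expected regret at least*
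$$\min\Big\{\frac{gT}{16},\ \frac{gK}{864\,m^2\beta^2}\Big\}$$
*on $P^1$, or at least $\delta T/4$ on some $P^j$ with $j>1$.*

*Proof.* Let $W$ be the number of time-steps with $A_t\ne\{1\}$. Each such time-step costs at least $g/2$ on $P^1$. If the first alternative fails, then
$$\mathbb E_1W\le\min\Big\{\frac T8,\ \frac K{432\,m^2\beta^2}\Big\}.$$

For $p,p'\in[\frac14,\frac34]$, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$. A time-step with $j\in A_t$ therefore contributes at most
$$\tfrac{16}3\big((g+\delta)^2+m\beta^2\big)\le27m\beta^2$$
to the divergence between $P^1$ and $P^j$. Other time-steps contribute nothing.

By the chain rule, the divergences from the law of the history under $P^1$ to its laws under the $P^j$ sum to at most $27m^2\beta^2\,\mathbb E_1W$. Since $K-1\ge K/2$, some $j>1$ has divergence at most $1/8$. By Pinsker's inequality, the corresponding total variation distance is at most $1/4$.

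Markov's inequality gives $\Pr_1[W\ge T/2]\le\frac14$, so $\Pr_j[W\ge T/2]\le\frac12$. On $P^j$, each play of $\{1\}$ costs $\delta$. The expected regret there is at least $\delta T/4$. $\square$

*Proof of Theorem 4.* Apply Lemma 8 with the following parameters. They are admissible because $T\ge K$.

| Class | $g$ | $\beta$ | $\delta$ | Resulting order |
|---|---|---|---|---|
| WST | $\frac14m^{-1/2}\sqrt{K/T}$ | $g/\sqrt m$ | $g$ | $\sqrt{KT}/m^{1/2}$ |
| MST | $\frac14m^{-1/4}\sqrt{K/T}$ | $g/\sqrt m$ | $\beta/2$ | $\sqrt{KT}/m^{3/4}$ |
| SST | $\frac14m^{-1}\sqrt{K/T}$ | $g$ | $g$ | $\sqrt{KT}/m$ |
| $\mathcal D_\gamma$, $\gamma\le\sqrt m$ | $\frac\gamma4m^{-1}\sqrt{K/T}$ | $g/\gamma$ | $g$ | $\gamma\sqrt{KT}/m$ |

For $\gamma>\sqrt m$, use $\mathcal D_\gamma\supseteq\mathcal D_{\sqrt m}$.

*The term $\sqrt T$.* Let arms 1 and 2 beat all other arms by $\frac14$, and let the other arms tie. Set $\Delta_{12}=\pm\delta$ with $\delta=1/(8\sqrt T)$. Both instances satisfy SST. The divergence between the two histories is at most $\frac{16}3(2\delta)^2T=\frac13$, so their total variation distance is below $\frac12$.

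Let $W':=\sum_t\mathbf 1\{1\in A_t\}/|A_t|\in[0,T]$. The two regrets are at least $\delta(T-\mathbb E_+W')$ and $\delta\,\mathbb E_-W'$. Their sum is at least $\delta T/2=\sqrt T/16$. Taking the larger of this bound and the one in the table proves the claims for SST and $\mathcal D_\gamma$.

*Thurstone's model.* Write $\psi(x):=\Phi^{-1}(\frac12+x)$. The instance $P^1$ is obtained with unit variances, $\mu_1=\sqrt2\,\psi(g)$, and all other means zero. For the instance $P^j$ in the MST row, change only arm $j$, setting
$$\sqrt{1+\sigma_j^2}=\frac{\sqrt2\,\psi(g)}{\psi(\beta)-\psi(\beta/2)},\qquad\mu_j=\psi(\beta)\sqrt{1+\sigma_j^2}.$$
The first right-hand side exceeds $\sqrt2$, so $\sigma_j$ is well defined. Arm $j$ then beats arm 1 by $\beta/2$ and the other arms by $\beta$, as required.

*The trade-off.* Take $g=K/(1000mR_0)\le\frac14$ and $\beta=g/\sqrt m$. Then
$$\frac{gK}{864\,m^2\beta^2}=\frac{1000}{864}R_0>R_0,\qquad\frac{gT}{16}=\frac{KT}{16000\,mR_0}\ge\frac52R_0 .$$
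Since $P^1$ is a linear link instance, the first alternative of Lemma 8 is excluded. The choice $\delta=g$ gives a WST instance with regret at least $KT/(4000mR_0)$. The choice $\delta=\beta/2$ gives an MST instance with regret at least $KT/(8000m^{3/2}R_0)$. $\square$
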